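\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\A}{\mathcal A}
\newcommand{\BB}{\mathcal B}
\newcommand{\CC}{\mathcal C}
\newcommand{\HH}{\mathcal H}
\newcommand{\II}{\mathcal I}
\newcommand{\eps}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The exponents of $L^p$-well-posedness of second-order port-Hamiltonian systems with full boundary control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Elghazi, Jacob and Zwart characterized the $L^2$-well-posedness of second-order port-Hamiltonian systems with a $C^1$ density under full boundary control and observation. We determine how far the exponent $2$ can be moved. For a well-posed system of this kind, the exponents $p$ for which it is $L^p$-well-posed form a subinterval of $[4/3,4]$ that is invariant under H\"older conjugation. Every nonempty interval of this form occurs, already for a scalar Schr\"odinger equation with a density in $C^{1,\alpha}$, for any given $\alpha<1/2$. This regularity is sharp in the scalar case: the exponents $4/3$ and $4$ never occur for a density in $C^{1,1/2}$. Our examples for nondegenerate intervals are exactly controllable with continuous inputs, while the example for $\{2\}$ is not exactly controllable with $L^p$ inputs for any $p>2$. The main step is the construction of a $\Lambda(4)$ set of the form $\{k^2+O(k^\eps)\}$.
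\end{abstract}

\section{Introduction}

A beam that is driven by a force at its tip, and whose tip velocity is measured, is usually studied with square integrable signals, because force times velocity is power. Other exponents matter too. An actuator of limited amplitude produces bounded inputs, and a superlinear feedback law calls for outputs of higher integrability. The abstract theory of well-posed systems covers signals in every $L^p$ \cite{Sta}, but the energy arguments that settle the case $p=2$ do not decide the other cases.

In this article we find the possible exponents for the systems
\begin{equation}\label{sys}
\begin{aligned}
\partial_t x&=\bigl(P_2\partial_\zeta^2+P_1\partial_\zeta+P_0(\zeta)\bigr)\HH(\zeta)x,\qquad t>0,\quad \zeta\in(0,1),\\
u&=W_{B,1}\tau(\HH x),\qquad 0=W_{B,2}\tau(\HH x),\qquad y=W_C\tau(\HH x),
\end{aligned}
\end{equation}
where $x(\zeta,t)\in\mathbb C^n$, $u(t),y(t)\in\mathbb C^m$ with $0<m\le 2n$, and $\tau(v)=(v(1),v'(1),v(0),v'(0))^\top$. The assumptions of \cite{EJZ} are in force throughout. Thus $P_2=-P_2^*$ is invertible, $P_1=P_1^*$, $P_0$ is bounded and measurable, and the density $\HH\in C^1([0,1];\mathbb C^{n\times n})$ is positive definite at every point. The matrix $W_{B,2}$ has $2n-m$ rows, and the rows of $W_{B,1}$, $W_{B,2}$ and $W_C$ together are linearly independent. The state space is $X=L^2((0,1);\mathbb C^n)$ with $\langle f,g\rangle=\frac12\int_0^1g^*\HH f\,d\zeta$. Full control and observation means $m=2n$.

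Contraction semigroups for \eqref{sys} were characterized in \cite{LZM}. For the first-order analogue, well-posedness and exact controllability were treated in \cite{ZLMV} and \cite{JK}. Elghazi, Jacob and Zwart \cite{EJZ} proved that for $m=2n$ the system \eqref{sys} is $L^2$-well-posed exactly when a certain boundary matrix is invertible. They also proved that it is then exactly controllable with $L^2$ inputs if $P_0$ is skew-adjoint.

For $p\neq2$ the simplest example already meets an arithmetic obstacle. The outputs of the free Schr\"odinger equation with Neumann conditions are, after scaling, the series $\sum a_ke^{-ik^2t}$ with $a\in\ell^2$. Rudin \cite{Rud} showed that these need not lie in $L^4$, that is, the squares are not a $\Lambda(4)$ set. The $\Lambda(4)$ constant of the first $N$ squares was recently shown to be of order $(\log N)^{1/4}$ by Demeter \cite{Dem}; see also \cite{BouSq,Lew}. Rudin's question whether the squares are a $\Lambda(p)$ set for $2<p<4$ is, to our knowledge, open. We know of no system \eqref{sys} in the literature that has been shown to be $L^p$-well-posed for some $p\ne2$.

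We show that $C^1$ densities leave enough room to avoid this obstacle. Let $\II$ be the set of all $p\in[1,\infty]$ for which \eqref{sys} is $L^p$-well-posed. Our main result (Theorem~\ref{main}) says that the sets $\II$ of $L^2$-well-posed systems with $m=2n$ are precisely the intervals
\begin{equation}\label{intervals}
[p',p]\quad(2\le p\le4)\qquad\text{and}\qquad(p',p)\quad(2<p\le4),
\end{equation}
where $1/p+1/p'=1$. For any $\alpha<1/2$, each of them is attained with $n=1$ by a density arbitrarily close to $1$ in $C^{1,\alpha}$. At one extreme $\II=\{2\}$, and exact controllability fails with $L^p$ inputs for all $p>2$ (Theorem~\ref{control}). So the exponent cannot be improved in either main theorem of \cite{EJZ}. At the other extreme there are Schr\"odinger equations and Euler--Bernoulli beams with
\begin{equation}\label{endpoint}
\|x(t)\|+\|y\|_{L^4(0,t)}\lesssim\|x(0)\|+\|u\|_{L^{4/3}(0,t)} .
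\end{equation}
In the case $n=1$, $m=2$, roughness is necessary for this (Theorem~\ref{threshold}). No density in $C^{1,1/2}$ has $4\in\II$, and a density in $C^{1,\alpha}$, $\alpha>1/2$, can have an exponent $p>2$ in $\II$ only if the squares are a $\Lambda(p)$ set.

The construction has two parts. First we move each square $k^2$ by at most $k^\eps$ so that the result is a $\Lambda(4)$ set, with no logarithmic loss. No square may be discarded, because the result has to describe a whole spectrum. For this we combine Shiu's bound for sums of two squares in short intervals \cite{Shi} with a variant of the selection theorems of Bourgain \cite{Bou} and Talagrand \cite{Tal}. In the proof of that variant, the auxiliary larger exponent and the splitting into two parts follow Talagrand. Greedy approximation governed by a single potential was used to prove Bourgain's theorem by Burstein, Iosevich and Krause \cite{BIK}. Independent random shifts of frequencies appear, for a different problem, in \cite{MS}. Second, we realize the shifts as Fourier coefficients of a Sturm--Liouville coefficient, an idea familiar from inverse spectral theory \cite{CM,PT}.

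Section~\ref{s2} collects definitions and known results. Section~\ref{s3} proves the restrictions on $\II$. The frequencies are constructed in Section~\ref{s4} and the densities in Section~\ref{s5}. Section~\ref{s6} treats controllability, Section~\ref{s7} treats beams, and Section~\ref{s8} lists what remains open.

\medskip
\noindent\textbf{Notation.} We write $a\lesssim b$ if $a\le cb$ for a constant $c$, and $a\asymp b$ if also $b\lesssim a$. In estimates on a time interval $(0,t)$, the constant is uniform for $t$ in any bounded set. The circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ carries normalized measure, with norms $\|\cdot\|_p$, characters $e_\nu(t)=e^{i\nu t}$ and Fourier coefficients $\hat g(\nu)$. The cardinality of a set $S$ is $|S|$.

\section{Boundary control systems and $\Lambda(p)$ sets}\label{s2}

Let $\A$ be the differential operator in \eqref{sys}, with domain
\[
D(\A)=\{x\in X:\HH x\in H^2,\ W_{B,2}\tau(\HH x)=0\}.
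\]
Put $\BB x=W_{B,1}\tau(\HH x)$, $\CC x=W_C\tau(\HH x)$ and $A_0=\A|_{\ker\BB}$. A \emph{classical solution} is a function $x\in C^1([0,t];X)$ with values in $D(\A)$ and $\dot x=\A x$. Its input $u=\BB x$ and output $y=\CC x$ are continuous.

\begin{defn}
Let $1\le p\le\infty$. The system \eqref{sys} is \emph{$L^p$-well-posed} if $A_0$ generates a $C_0$-semigroup and all classical solutions satisfy
\begin{equation}\label{wp}
\|x(t)\|+\|y\|_{L^p(0,t)}\lesssim\|x(0)\|+\|u\|_{L^p(0,t)} .
\end{equation}
\emph{Well-posed} means $L^2$-well-posed.
\end{defn}

By concatenation, it suffices to check such an estimate for all small $t$. Mollifying in time shows that it suffices to consider smooth inputs, so for $p=2$ this is the notion used in \cite{EJZ}.

For $\sigma$ in the resolvent set of $A_0$ and $u_0\in\mathbb C^m$, let $D_\sigma u_0$ be the unique $x\in D(\A)$ with $\A x=\sigma x$ and $\BB x=u_0$. The transfer function is $\CC D_\sigma$.

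Now let $m=2n$. With $v=\HH x$, put
\[
u_e=\frac1{\sqrt2}\begin{bmatrix}P_2v'(1)+\frac12P_1v(1)\\ P_2v'(0)+\frac12P_1v(0)\end{bmatrix},\qquad
y_e=\CC_ex=\frac1{\sqrt2}\begin{bmatrix}v(1)\\-v(0)\end{bmatrix}.
\]
These variables determine $\tau(v)$, so there is an invertible block matrix with
\begin{equation}\label{blocks}
\begin{bmatrix}u\\y\end{bmatrix}=\begin{bmatrix}B_1&B_2\\C_1&C_2\end{bmatrix}\begin{bmatrix}u_e\\y_e\end{bmatrix}.
\end{equation}

\begin{thm}[{\cite[Theorem 3.5]{EJZ}}]\label{ejz}
Let $m=2n$ and let $A_0$ generate a $C_0$-semigroup. Then \eqref{sys} is well-posed if and only if $B_1$ is invertible. In that case $\CC D_\sigma\to C_1B_1^{-1}$ as $\sigma\to+\infty$.
\end{thm}

The \emph{reference system} has the same $P_2$, $P_1$ and $\HH$, but $P_0=0$, $u=u_e$ and $y=y_e$. Its generator $A_e$ is skew-adjoint \cite{LZM,EJZ}. For $z\in D(A_e)$ put $(\Psi z)(t)=\CC_ee^{tA_e}z$. Integration by parts shows that classical solutions of the reference system with $x(0)=0$ satisfy
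\begin{equation}\label{dual}
\langle x(t),e^{tA_e}z\rangle=\int_0^t\langle u_e(s),(\Psi z)(s)\rangle\,ds .
\end{equation}

We turn to exponential sums.

\begin{defn}
Let $2\le p<\infty$. A real sequence $(\lambda_k)$ is $\Lambda(p)$ if for some $T,c>0$ and all finitely supported $a$,
\begin{equation}\label{Lp}
\Bigl\|\sum a_ke^{i\lambda_kt}\Bigr\|_{L^p(0,T)}\le c\|a\|_{\ell^2}.
\end{equation}
For $S\subset\mathbb Z$, let $\kappa_p(S)$ be the best constant in $\|f\|_p\le\kappa_p(S)\|f\|_2$ for trigonometric polynomials with frequencies in $S$.
\end{defn}

A shift in time changes only the phases of the $a_k$. Hence the property does not depend on $T$, and it is preserved if the sequence is multiplied by a nonzero real number. A sequence of distinct integers is $\Lambda(p)$ if and only if $\kappa_p$ of its range is finite. By duality, $\kappa_p(S)$ is also the best constant in $\sum_{\nu\in S}|\hat g(\nu)|^2\le\kappa_p(S)^2\|g\|_{p'}^2$.

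\begin{lem}\label{stable}
If $(\lambda_k)$ is $\Lambda(p)$ and $A=\sup_k|\mu_k-\lambda_k|<\infty$, then $(\mu_k)$ is $\Lambda(p)$.
\end{lem}
\begin{proof}
Expand $e^{i(\mu_k-\lambda_k)t}$ in powers of $t$ and apply \eqref{Lp} to each term. This gives the constant $ce^{AT}$.
\end{proof}

Let $r_2(l)$ be the number of representations of $l$ as a sum of two squares.

\begin{thm}[Landau \cite{Lan}, Shiu \cite{Shi}]\label{nt}
Let $N\ge2$.
\begin{itemize}
\item[(a)] There are $O(N/\sqrt{\log N})$ integers $l\le N$ with $r_2(l)>0$.
\item[(b)] For every $\gamma>0$ there is $c_\gamma$ such that $\sum_{N-Y<l\le N}r_2(l)\le c_\gamma Y$ whenever $N^\gamma\le Y\le N$.
\end{itemize}
\end{thm}

Part (b) is \cite[Theorem 1]{Shi} for the multiplicative function $r_2/4$.

\section{Analysis of $L^p$-well-posedness}\label{s3}

The outer bound on $\II$ follows from scaling at the boundary.

\begin{prop}\label{ceiling}
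For every system \eqref{sys}, with any $0<m\le2n$, we have $\II\subset[4/3,4]$.
\end{prop}
\begin{proof}
Let $p\in\II$ and let $\sigma$ be large. For $z\in D(A_0)$ we have
\[
\CC(\sigma-A_0)^{-1}z=\int_0^\infty e^{-\sigma t}\CC e^{tA_0}z\,dt .
\]
H\"older's inequality and \eqref{wp} on each interval $[j,j+1]$ give $\|\CC(\sigma-A_0)^{-1}\|\lesssim\sigma^{-1/p'}$. By the rank assumption there is a smooth $v$ with $W_{B,1}\tau(v)=0$, $W_{B,2}\tau(v)=0$ and $W_C\tau(v)\neq0$. Multiply it by a rescaled cutoff that equals $1$ near the endpoints and is supported within distance $\sigma^{-1/2}$ of them. Call the result $\HH x$. Then $x\in D(A_0)$, $\CC x=W_C\tau(v)$ and $\|(\sigma-A_0)x\|\lesssim\sigma^{3/4}$. Thus $1\lesssim\sigma^{3/4-1/p'}$, which forces $p\le4$.

Next fix $u_0\ne0$ and put $x=D_\sigma u_0$ and $v=\HH x$. Applying \eqref{wp} to the solution $e^{\sigma t}x$ on $[0,1]$ gives $\|x\|\lesssim\sigma^{-1/p}$. The equation $\A x=\sigma x$ gives $\|v\|_{H^2}\lesssim\sigma\|x\|$. By the Gagliardo--Nirenberg inequality,
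\[
1\lesssim\|\tau(v)\|\lesssim\|v\|_{L^2}^{1/4}\|v\|_{H^2}^{3/4}\lesssim\sigma^{3/4-1/p}.
\]
Hence $p\ge4/3$.
\end{proof}

For the rest of this section the system is well-posed and $m=2n$. We consider two properties of classical solutions:
\begin{itemize}
\item[$(\mathrm I_p)$] $\|x(t)\|\lesssim\|u\|_{L^p(0,t)}$ whenever $x(0)=0$ and $u\in C_c^\infty(0,\infty)$;
\item[$(\mathrm O_p)$] $\|y_e\|_{L^p(0,t)}\lesssim\|x(0)\|$ whenever $u=0$.
\end{itemize}
By \eqref{blocks}, $y_e$ is a linear function of $(u,y)$. So both properties hold for $p\in\II$, and in particular for $p=2$. The next lemma combines them by the halving argument of Christ and Kiselev \cite{CK}.

\begin{lem}\label{ck}
Let $1<q<p<\infty$. If $(\mathrm I_q)$ and $(\mathrm O_p)$ hold, then all classical solutions satisfy
\[
\|x(t)\|+\|y_e\|_{L^p(0,t)}\lesssim\|x(0)\|+\|u\|_{L^q(0,t)} .
\]
\end{lem}
\begin{proof}
The operators $J_\sigma=\sigma(\sigma-A_0)^{-1}$ are uniformly bounded for large $\sigma$ and tend strongly to the identity. For $x\in D(\A)$,
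\begin{equation}\label{decomp}
x=J_\sigma x-(\sigma-A_0)^{-1}\A x+D_\sigma\BB x .
\end{equation}
The middle term tends to zero in $D(A_0)$. Theorem~\ref{ejz}, applied with the output $y_e$, gives $\CC_eD_\sigma\to0$. Hence $\CC_eJ_\sigma x\to\CC_ex$ for all $x\in D(\A)$.

Multiplying \eqref{decomp} by $\sigma$ gives $J_\sigma\A x=A_0J_\sigma x+\sigma D_\sigma\BB x$. Every classical solution therefore satisfies
\begin{equation}\label{voc}
J_\sigma x(t)=e^{tA_0}J_\sigma x(0)+\Phi^\sigma_tu,\qquad \Phi_t^\sigma u=\int_0^te^{(t-s)A_0}\sigma D_\sigma u(s)\,ds .
\end{equation}
Fix $T$. By $(\mathrm I_q)$, density and $(\mathrm O_p)$, there is a constant $c$, independent of large $\sigma$ and $\mu$, with
\[
\|\Phi^\sigma_tu\|\le c\|u\|_{L^q(0,t)}\quad(t\le T),\qquad
\|\CC_eJ_\mu e^{(\cdot)A_0}z\|_{L^p(0,T)}\le c\|z\|\quad(z\in X).
\]
Let $\Gamma$ be the norm of the operator $(\mathbb Fu)(t)=\CC_eJ_\mu\Phi_t^\sigma u$ from $L^q(0,T)$ to $L^p(0,T)$. It is finite because the kernel is bounded. Given $u$ of norm one, choose $t_0$ so that its restrictions $u_1$ to $(0,t_0)$ and $u_2$ to $(t_0,T)$ both have norm $2^{-1/q}$. Then
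\[
\mathbb Fu=1_{(0,t_0)}\mathbb Fu_1+1_{(t_0,T)}\mathbb Fu_2+1_{(t_0,T)}\CC_eJ_\mu e^{(\cdot-t_0)A_0}\Phi^\sigma_{t_0}u_1 .
\]
The first two terms have disjoint supports, so $\Gamma\le2^{1/p-1/q}\Gamma+c^2$. This bounds $\Gamma$ independently of $\sigma$ and $\mu$. By \eqref{voc}, the asserted estimate holds uniformly with $J_\sigma x$ in place of $x$ and $\CC_eJ_\mu J_\sigma x$ in place of $y_e$. Let $\sigma\to\infty$, then $\mu\to\infty$, and use Fatou's lemma.
\end{proof}

\begin{thm}\label{structure}
Let \eqref{sys} be well-posed with $m=2n$, and let $2<p<\infty$. The following are equivalent:
\begin{itemize}
\item[(a)] $p\in\II$;
\item[(b)] $p'\in\II$;
\item[(c)] the reference system satisfies $(\mathrm O_p)$.
\end{itemize}
If they hold, then $[p',p]\subset\II$ and all classical solutions satisfy
\begin{equation}\label{gain}
\|x(t)\|+\|y_e\|_{L^p(0,t)}\lesssim\|x(0)\|+\|u\|_{L^{p'}(0,t)} .
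\end{equation}
In particular, $\II$ depends only on $P_2$, $P_1$ and $\HH$.
\end{thm}
\begin{proof}
\emph{Change of the input.} Consider two well-posed systems with the same $\A$ and with inputs $u$ and $\tilde u$. They have the same classical solutions. By Theorem~\ref{ejz}, $u$ is a linear function of $(\tilde u,y_e)$.

Suppose the first system satisfies $(\mathrm O_p)$. For solutions with $\tilde u=0$, Lemma~\ref{ck} with exponents $2<p$ and the well-posedness of the second system give
\[
\|y_e\|_{L^p}\lesssim\|x(0)\|+\|u\|_{L^2}\lesssim\|x(0)\|+\|y_e\|_{L^2}\lesssim\|x(0)\| .
\]
Suppose instead that the first system satisfies $(\mathrm I_{p'})$. Lemma~\ref{ck} with exponents $p'<2$ gives
\[
\|x(t)\|+\|y_e\|_{L^2(0,t)}\lesssim\|x(0)\|+\|\tilde u\|_{L^{p'}(0,t)}+t^{1/p'-1/2}\|y_e\|_{L^2(0,t)} .
\]
For small $t$ the last term can be absorbed. So each property passes to the second system.

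\emph{Change of $P_0$.} Now keep $\BB$ and replace $A_0$ by $\tilde A_0=A_0+P$ with $P$ bounded. Solutions $x$ and $\tilde x$ with the same initial state and input satisfy
\[
\tilde x(t)-x(t)=\int_0^te^{(t-s)\tilde A_0}Px(s)\,ds=\int_0^te^{(t-s)A_0}P\tilde x(s)\,ds .
\]
The first formula transfers $(\mathrm I_{p'})$. To transfer $(\mathrm O_p)$, apply $\CC_eJ_\mu$ to the second, use Minkowski's inequality and let $\mu\to\infty$.

\emph{Conclusion.} The system with the given $P_0$, input $u_e$ and output $y_e$ is well-posed by Theorem~\ref{ejz}. Passing through it, we see that each of $(\mathrm O_p)$ and $(\mathrm I_{p'})$ holds for the given system if and only if it holds for the reference system. For the reference system the two are equivalent by \eqref{dual}. Hence each of (a) and (b) implies (c), and (c) implies \eqref{gain} by Lemma~\ref{ck}. Since $y$ is a linear function of $(u,y_e)$, \eqref{gain} implies $[p',p]\subset\II$.
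\end{proof}

\section{$\Lambda(p)$ sets close to the squares}\label{s4}

We start with the selection result. If one frequency is kept from each group of $M$, then $\kappa_p^2$ drops by the full factor $M$, up to an additive constant.

\begin{prop}\label{select}
Let $S\subset\mathbb Z$ be a union of disjoint sets $S_k$ with $M$ elements each. Suppose that $2\le N=|S|<\infty$ and $M\ge N^\delta$, where $0<\delta\le1$. Form $R$ by choosing one element from each $S_k$, uniformly and independently. With probability at least $3/4$,
\[
\kappa_p(R)^2\lesssim\frac1\delta+\frac{\kappa_p(S)^2}{M}\qquad\text{for all }p\in[2,4],
\]
with an absolute implied constant.
\end{prop}
\begin{proof}
\emph{Step 1: approximate level sets.} Let $\|g\|_{6/5}\le1$. For a trigonometric polynomial $\theta$ put
\[
g_\theta=|\theta|^4\theta,\qquad \Pi(\theta)=\Re\int_{\mathbb T}\bar g\,\theta-\tfrac16\|\theta\|_6^6 .
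\]
By H\"older's inequality, $\Pi\le1$, and $\Pi(\theta)\ge0$ implies $\|\theta\|_6\le2$. The second derivative of $s\mapsto\frac16|a+sb|^6$ is at most $5|a+sb|^4|b|^2$. So for $\Pi(\theta)\ge0$ and $|z|\le1$,
\[
\Pi(\theta+ze_\nu)\ge\Pi(\theta)+\Re\bigl[\bar z\,(\hat g(\nu)-\hat g_\theta(\nu))\bigr]-\tfrac52\,3^4|z|^2 .
\]
If $|\hat g(\nu)-\hat g_\theta(\nu)|>2^{-j}$ with $j\ge0$, then one of the four choices $z=\omega2^{-j}/500$, $\omega^4=1$, increases $\Pi$ by at least $4^{-j}/2000$.

Start from $\theta=0$ and run through the stages $j=0,\dots,J$, where $J=\lceil\log_2N\rceil$. In stage $j$, take such steps with $\nu\in S$ until $|\hat g-\hat g_\theta|\le2^{-j}$ on $S$. At the end of the stage, let $l_j$ be the total number of steps taken so far, and put $E_j=\{\nu\in S:|\hat g_\theta(\nu)|>2^{1-j}\}$. Then
\begin{equation}\label{sandwich}
\{\nu\in S:|\hat g(\nu)|>3\cdot2^{-j}\}\subset E_j\subset\{\nu\in S:|\hat g(\nu)|>2^{-j}\}.
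\end{equation}
Since $\Pi\le1$, every stage ends, and $\sum_j(l_j-l_{j-1})4^{-j}\le2000$, where $l_{-1}=0$. Summing a geometric series gives
\begin{equation}\label{budget}
\sum_{j=0}^J(l_j+1)4^{-j}\lesssim1 .
\end{equation}
The set $E_j$ is determined by $j$ and the list of steps. As $J+1\le N$, there are at most $4N^2\le N^4$ possibilities for a step. Let $\mathcal E_l$ be the family of all sets $E_j$ with $l_j=l$ that arise from any $g$. This family does not depend on $R$, and $|\mathcal E_l|\le N^{4l+1}$.

\emph{Step 2: a union bound.} For fixed $E\subset S$ and $\beta\ge e$, independence gives
\[
\mathbb E\,\beta^{|E\cap R|}=\prod_k\Bigl(1+(\beta-1)\frac{|E\cap S_k|}M\Bigr)\le e^{\beta|E|/M}.
\]
By Markov's inequality, the bound
\begin{equation}\label{count}
|E\cap R|\le\frac{\beta|E|}M+5(l+1)\frac{\log N}{\log\beta}
\end{equation}
fails with probability at most $N^{-5l-5}$. We have $2\sum_{l\ge0}N^{-l-4}\le1/4$. So with probability at least $3/4$, \eqref{count} holds for all $l$, all $E\in\mathcal E_l$ and both $\beta\in\{e,e\sqrt M\}$. Fix such an $R$.

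Since $|\hat g|\le1$, the two inclusions in \eqref{sandwich} give
\[
\sum_{\nu\in R}|\hat g(\nu)|^2\le9N4^{-J}+36\sum_j4^{-j}|E_j\cap R|,\qquad
\sum_j4^{-j}|E_j|\le\frac43\sum_{\nu\in S}|\hat g(\nu)|^2 .
\]
Insert \eqref{count} and \eqref{budget}, and note that $\log N/\log\beta\gtrsim1$. By homogeneity, for every $g\in L^{6/5}(\mathbb T)$ and both values of $\beta$,
\begin{equation}\label{transfer}
\sum_{\nu\in R}|\hat g(\nu)|^2\lesssim\frac\beta M\sum_{\nu\in S}|\hat g(\nu)|^2+\frac{\log N}{\log\beta}\,\|g\|_{6/5}^2 .
\end{equation}

\emph{Step 3: splitting.} Let $2\le p\le4$ and $\|g\|_{p'}\le1$, so that $\|g\|_{4/3}\le1$. Write $g=g_1+g_2$, where $g_1$ is the restriction of $g$ to $\{|g|\le M^{3/4}\}$. Then
\[
\|g_1\|_2^2\le M^{1/2},\qquad\|g_1\|_{6/5}\le1,\qquad\|g_2\|_{6/5}^2\le M^{-1/6}.
\]
For $g_1$ take $\beta=e\sqrt M$. By Bessel's inequality, the right-hand side of \eqref{transfer} is at most $e+2/\delta$. For $g_2$ take $\beta=e$. The right-hand side is then at most $e\kappa_p(S)^2/M+M^{-1/6}\log N$, and $M^{-1/6}\log N\lesssim1/\delta$. The claim follows by duality.
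\end{proof}

The case $I=[4/3,4]$ of the following theorem is the $\Lambda(4)$ set announced in the introduction.

\begin{thm}\label{freq}
Let $I$ be one of the intervals \eqref{intervals}. Let $\alpha,\eps,\eta>0$ with $\alpha+\eps<1/2$. There are integers $\xi_k$, $k\ge0$, with $|\xi_k|\le k^\eps$ and the following properties.
\begin{itemize}
\item[(a)] The sequence $\nu_k=k^2+\xi_k$ is strictly increasing. For $2<q\le4$, it is $\Lambda(q)$ if and only if $q\in I$.
\item[(b)] The series $\sum_{k\ge1}(2\xi_k/k)\sin2ks$ is the Fourier series of a function $b$ with $\|b\|_{C^\alpha}<\eta$.
\item[(c)] If $I=\{2\}$, then $(\nu_k)$ contains arbitrarily long arithmetic progressions.
\end{itemize}
\end{thm}
\begin{proof}
Let $K_0$ be a large power of two and put $\xi_k=0$ for $k<K_0$. For each power of two $K\ge K_0$ we define the block $K\le k<2K$. The constants in Steps 1 and 2 do not depend on $K$ or $K_0$.

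\emph{Step 1: a $\Lambda(4)$ block.} Let $M=2\lfloor K^\eps\rfloor+1$. The sets $S_k=\{\nu\in\mathbb Z:|\nu-k^2|\le K^\eps\}$, $K\le k<2K$, are disjoint and have $M$ elements. Let $S$ be their union. For $f$ with frequencies in $S$, apply the Cauchy--Schwarz inequality to each Fourier coefficient of $f^2$. This gives
\[
\kappa_4(S)^4\le\max_\nu|\{(\mu,\mu')\in S^2:\mu+\mu'=\nu\}|
\le M\max_{K^2\le\nu\le8K^2}\ \sum_{|l-\nu|<M}r_2(l)\lesssim M^2,
\]
where the last step is Theorem~\ref{nt}(b). Also $M\ge|S|^{\eps/2}$. Choose $k^2+\xi_k\in S_k$ uniformly and independently. By Proposition~\ref{select}, the resulting set $R_K$ satisfies
\begin{equation}\label{RK}
\kappa_4(R_K)\lesssim1
\end{equation}
with probability at least $3/4$.

Put $b_K(s)=\sum_{K\le k<2K}(2\xi_k/k)\sin2ks$. By Bernstein's inequality, $\|b_K\|_\infty$ is at most twice the maximum of $|b_K|$ over $O(K)$ equally spaced points. At each point, $b_K$ is a sum of $K$ independent centered variables bounded by $2K^{\eps-1}$. Hoeffding's inequality shows that
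\begin{equation}\label{bK}
\|b_K\|_\infty\lesssim K^{\eps-1/2}\sqrt{\log K}
\end{equation}
with probability at least $1/2$. Fix a choice for which both \eqref{RK} and \eqref{bK} hold.

\emph{Step 2: prescribing the exponent.} Let $p=\sup I$ and $L=\lfloor K^{\eps/2}\rfloor$, and put
\[
Q=\lceil L^{p/2-1}\rceil\quad\text{if $I$ is closed},\qquad
Q=\lceil L^{p/2-1}/\log L\rceil\quad\text{if $I$ is open}.
\]
Then $1\le Q\le L$. We claim that there are $\chi_j\in\{0,\dots,Q-1\}$ such that the set $R_K'=\{K^2+2Kj+\chi_j:0\le j<L\}$ satisfies
\begin{equation}\label{RKp}
\kappa_q(R_K')^2\asymp1+L(LQ)^{-2/q},\qquad2\le q\le4 .
\end{equation}

The set $S'$ of all $LQ$ candidates has $\kappa_q(S')^2\le(LQ)^{1-2/q}$, by interpolation between $L^2$ and $L^\infty$. If $p=2$, then $Q=1$ and this is the upper bound. If $p>2$, then $Q\ge(LQ)^\delta$ for a fixed $\delta>0$, and Proposition~\ref{select} provides $\chi_j$ for which the upper bound holds.

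For the lower bound let $f=\sum_{j<L}e_{2Kj+\chi_j}$. If $|t|\le1/(2Q)$ and $\operatorname{dist}(2Kt,2\pi\mathbb Z)\le1/(2L)$, then every term has real part at least $\cos1>1/2$. Since $K\ge Q$, these $t$ form a set of measure $\gtrsim1/(LQ)$. Hence $\|f\|_q^2\gtrsim L^2(LQ)^{-2/q}$, while $\|f\|_2^2=L$. Together with $\kappa_q\ge1$, this proves \eqref{RKp}. By the choice of $Q$, the right-hand side of \eqref{RKp} stays bounded as $K\to\infty$ exactly when $q\in I$.

Now redefine $\xi_{K+j}=\chi_j-j^2$ for $0\le j<L$. The first $L$ frequencies of the block become $R_K'$, and the others still lie in $R_K$. We still have $|\xi_k|\le K^\eps$. The function $b_K$ changes by at most $4LK^{\eps-1}$, so \eqref{bK} remains true.

\emph{Step 3: joining the blocks.} The bound $|\xi_k|\le k^\eps$ makes $(\nu_k)$ strictly increasing. Let $2<q\le4$. If $q\notin I$, the sequence is not $\Lambda(q)$, by \eqref{RKp}. If $q\in I$, then $\kappa_q$ is uniformly bounded on the blocks, by \eqref{RK} and \eqref{RKp}. Each dyadic interval of frequencies meets boundedly many blocks. The Littlewood--Paley theorem \cite[Chapter XV]{Zyg} gives $\|f\|_q^2\lesssim\sum_j\|f_j\|_q^2$ for the dyadic pieces $f_j$ of $f$, and (a) follows.

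Bernstein's inequality and \eqref{bK} give $\|b_K\|_{C^\alpha}\lesssim K^{\alpha+\eps-1/2}\sqrt{\log K}$. The sum over powers of two $K\ge K_0$ is less than $\eta$ if $K_0$ is large, which proves (b). If $I=\{2\}$, then $Q=1$ and $R_K'$ is a progression of length $L$, which proves (c).
\end{proof}

\section{Densities with prescribed exponents}\label{s5}

For positive $h\in C^1[0,1]$, consider the scalar reference system
\begin{equation}\label{scalar}
\partial_tx=i(hx)'',\qquad
u=\frac i{\sqrt2}\begin{bmatrix}(hx)'(1)\\(hx)'(0)\end{bmatrix},\qquad
y=\frac1{\sqrt2}\begin{bmatrix}(hx)(1)\\-(hx)(0)\end{bmatrix}.
\end{equation}
Multiplying $h$ by a constant amounts to rescaling time, so we may normalize $\int_0^1h^{-1/2}\,d\zeta=\pi$. By Sturm--Liouville theory, $X$ has a real orthonormal basis $(\phi_k)_{k\ge0}$ with $A_e\phi_k=-i\lambda_k\phi_k$ and $0=\lambda_0<\lambda_1<\cdots$. The function $v_k=h\phi_k$ has exactly $k$ zeros. In the variable $s=\int_0^\zeta h^{-1/2}$ it solves
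\begin{equation}\label{SL}
v_{ss}+b\,v_s+\lambda_kv=0,\qquad v_s(0)=v_s(\pi)=0,\qquad\text{where } b(s)=-(\sqrt h)'(\zeta).
\end{equation}

Every real $b\in C[0,\pi]$ arises in this way. Indeed, put
\begin{equation}\label{btoh}
\zeta(s)=c\int_0^s\exp\Bigl(-\int_0^\sigma b\Bigr)d\sigma,\qquad h(\zeta(s))=\zeta'(s)^2,
\end{equation}
with $c$ chosen so that $\zeta(\pi)=1$. We have $h\in C^{1,\alpha}$ if and only if $b\in C^\alpha$, and $h\to\pi^{-2}$ in $C^{1,\alpha}$ as $b\to0$ in $C^\alpha$.

\begin{lem}\label{spec}
Let $h$ be normalized as above.
\begin{itemize}
\item[(a)] Both components of $c_k=\CC_e\phi_k$ have modulus $\asymp1$. For $2<p<\infty$, the system \eqref{scalar} has $p\in\II$ if and only if $(\lambda_k)$ is $\Lambda(p)$.
\item[(b)] If $b$ has the Fourier series $\sum_{j\ge1}\beta_j\sin2js$ with $|\beta_j|\lesssim j^{\eps-1}$ and $0<\eps<1/2$, then $\lambda_k=k^2+k\beta_k/2+O(1)$.
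\item[(c)] If $h\in C^{1,\alpha}$ with $1/2\le\alpha<1$, there is $A$ such that, for every $N$, at most $\frac12N^{2-2\alpha}$ indices $1\le k\le N$ have $|\lambda_k-k^2|>A$. If $h\in C^2$, then $\lambda_k=k^2+O(1)$.
\end{itemize}
\end{lem}
\begin{proof}
For $k\ge1$, choose the sign of $v=v_k$ so that $v(0)>0$, and write $v=r\cos\vartheta$ and $v_s=-\sqrt{\lambda_k}\,r\sin\vartheta$. Primes now denote derivatives in $s$. By \eqref{SL} and the count of zeros,
\[
r'=-br\sin^2\vartheta,\qquad\vartheta'=\sqrt{\lambda_k}-\tfrac12b\sin2\vartheta,\qquad\vartheta(0)=0,\quad\vartheta(\pi)=k\pi .
\]

(a) The first equation gives $r\asymp r(0)$, uniformly in $k$. The identity $\int(\partial_\zeta v)^2d\zeta=\lambda_k\int h^{-1}v^2d\zeta$ gives $\int r^2ds\asymp\|\phi_k\|^2=1$. Since $|v|=r$ at both endpoints, the first claim follows. Moreover,
\begin{equation}\label{Psi}
\Psi\Bigl(\sum a_k\phi_k\Bigr)(t)=\sum a_ke^{-i\lambda_kt}c_k ,
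\end{equation}
and the finite sums form a core for $A_e$. So the second claim follows from Theorem~\ref{structure}.

For the other two parts put $d=\sqrt{\lambda_k}-k$, $\varphi=\vartheta-ks$ and $F_k(s)=\int_0^sb(\sigma)e^{2ik\sigma}d\sigma$. Then
\begin{equation}\label{phi}
\varphi'=d-\tfrac12\Im(F_k'e^{2i\varphi}),\qquad\varphi(0)=\varphi(\pi)=0 .
\end{equation}
Integration gives $|d|\le\|b\|_\infty/2$, and hence $|\varphi'|\le\|b\|_\infty$. Integrating \eqref{phi} by parts now gives $|\varphi(s)-sd|\lesssim|F_k(s)|+\|F_k\|_{L^1}$. Therefore
\begin{equation}\label{first}
|d|\lesssim|F_k(\pi)|+\|F_k\|_{L^1},\qquad\|\varphi\|_\infty\lesssim\|F_k\|_\infty .
\end{equation}

(b) Let $k\ge2$. Put $\beta_0=0$ and $\beta_{-j}=-\beta_j$, and write $F_k=U+iV$. In $L^2(0,\pi)$,
\begin{equation}\label{UV}
U'=\frac12\sum_{l\ge1}(\beta_{k+l}-\beta_{k-l})\sin2ls,\qquad
V'=\frac{\beta_k}2+\frac12\sum_{l\ge1}(\beta_{k+l}+\beta_{k-l})\cos2ls .
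\end{equation}
Thus
\[
\|F_k\|_\infty\lesssim|\beta_k|+\sum_{l\neq0}\frac{|\beta_{k+l}|}{|l|}\lesssim k^{\eps-1}\log k\lesssim k^{-1/2}.
\]
By \eqref{first}, the quantities $U$, $\varphi$ and $d$ are all $O(k^{-1/2})$, while $U'$ and $V'$ are bounded by $\|b\|_\infty$. So \eqref{phi} becomes
\[
\varphi'+U'\varphi=d-\tfrac12V'+O(1/k).
\]
Multiply by $e^U=1+U+O(1/k)$ and integrate over $(0,\pi)$. The integral on the left vanishes, and $V(\pi)=\pi\beta_k/2$. Hence
\[
d=\frac{\beta_k}4+\frac1{2\pi}\int_0^\pi UV'\,ds+O(1/k).
\]
By \eqref{UV} and Parseval's identity,
\[
\int_0^\pi UV'\,ds=\frac{\beta_k}2\int_0^\pi U\,ds-\frac\pi{16}\sum_{l\ge1}\frac{\beta_{k+l}^2-\beta_{k-l}^2}l .
\]
The first term is $O(1/k)$. The terms with $l\le k/2$ contribute $O(k^{2\eps-2}\log k)$, and the others contribute $O(k^{-1}\sum\beta_j^2)$. Both are $O(1/k)$. So $d=\beta_k/4+O(1/k)$, and (b) follows from $\lambda_k=k^2+2kd+d^2$.

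(c) For fixed $s$ write $b1_{[0,s]}=b_1+b_2$ on $[0,\pi]$, where
\[
b_1(\sigma)=b(\min\{\sigma,s\})-\frac\sigma\pi\,\bigl(b(s)-b(0)\bigr).
\]
Uniformly in $s$, the $\pi$-periodic extension of $b_1$ is in $C^\alpha$ and $b_2$ has bounded variation. Hence $|F_k(s)|\le O(1/k)+E_k(s)$, where $E_k(s)=|\int_0^\pi b_1e^{2ik\sigma}d\sigma|$. Parseval's identity for $b_1(\cdot+\pi/(4K))-b_1$ gives $\sum_{K\le k<2K}E_k(s)^2\lesssim K^{-2\alpha}$.

Put $\gamma_k=k(E_k(\pi)+\|E_k\|_{L^2})$. By \eqref{first} and summation over dyadic $K$,
\[
|\lambda_k-k^2|\lesssim1+\gamma_k,\qquad\sum_{k\le N}\gamma_k^2\lesssim N^{2-2\alpha}.
\]
Chebyshev's inequality gives the first claim. If $h\in C^2$, then $b\in C^1$ and $\|F_k\|_\infty=O(1/k)$, which gives the second.
\end{proof}

We can now prove the main result.

\begin{thm}\label{main}
A set $I\subset[1,\infty]$ equals $\II$ for some well-posed system \eqref{sys} with $m=2n$ if and only if it is one of the intervals \eqref{intervals}. For each such $I$ and each $0<\alpha<1/2$, there are densities $h$ arbitrarily close to $1$ in $C^{1,\alpha}[0,1]$ for which \eqref{scalar} has $\II=I$. For $I=[4/3,4]$ these systems satisfy \eqref{endpoint}.
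\end{thm}
\begin{proof}
Necessity follows from Proposition~\ref{ceiling} and Theorem~\ref{structure}.

Given $I$ and $\alpha$, choose $0<\eps<1/2-\alpha$. Take $\xi_k$ and $b$ from Theorem~\ref{freq}, and define $h$ by \eqref{btoh}. Lemma~\ref{spec}(b) gives
\begin{equation}\label{lamnu}
\lambda_k=k^2+\xi_k+O(1)=\nu_k+O(1).
\end{equation}
By Lemma~\ref{stable}, Lemma~\ref{spec}(a) and Theorem~\ref{freq}(a), the sets $\II$ and $I$ agree on $(2,4]$. Both are of the form \eqref{intervals}, so they are equal. The density $\pi^2h$ has the same exponents, and it tends to $1$ in $C^{1,\alpha}$ as $\eta\to0$. Finally, \eqref{endpoint} is \eqref{gain} for $p=4$.
\end{proof}

The restriction $\alpha<1/2$ cannot be relaxed for scalar systems.

\begin{thm}\label{threshold}
Let \eqref{sys} be well-posed with $n=1$ and $m=2$, and let $2<p<\infty$.
\begin{itemize}
\item[(a)] If $\HH\in C^{1,1/2}$, then neither $4$ nor $4/3$ belongs to $\II$.
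\item[(b)] If $\HH\in C^{1,\alpha}$ for some $\alpha>1/2$ and $p\in\II$, then the squares are $\Lambda(p)$.
\item[(c)] If $\HH\in C^2$ and the squares are $\Lambda(p)$, then $p\in\II$.
\end{itemize}
\end{thm}
\begin{proof}
Write $P_2=ic$ with $c\in\mathbb R\setminus\{0\}$. The unitary substitution $x=e^{iP_1\zeta/(2c)}\tilde x$ gives a system \eqref{sys} with $P_1=0$ and with the same density, input and output. By Theorem~\ref{structure} we may pass to its reference system. After rescaling time, and conjugating if $c<0$, it remains to treat \eqref{scalar} with normalized $h$.

Part (c) follows from Lemma~\ref{spec}(a),(c) and Lemma~\ref{stable}. For (a) and (b) we may assume $\alpha<1$, with $\alpha=1/2$ in (a). Let $G=\{k\ge1:|\lambda_k-k^2|\le A\}$, with $A$ from Lemma~\ref{spec}(c), and let $S=\{k^2:k\in G\}$. The same lemmas show that $p\in\II$ implies $\kappa_p(S)<\infty$.

(a) The sum $f=\sum_{k\in G,\,k\le N}e_{k^2}$ has $N_1\ge N/2$ terms. The Fourier coefficients of $f^2$ add up to $N_1^2$. By Theorem~\ref{nt}(a), only $O(N^2/\sqrt{\log N})$ of them are nonzero. The Cauchy--Schwarz inequality gives
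\[
\|f\|_4^4\gtrsim N_1^4N^{-2}\sqrt{\log N}\gtrsim\sqrt{\log N}\,\|f\|_2^4 .
\]
Hence $\kappa_4(S)=\infty$ and $4\notin\II$. By Theorem~\ref{structure}, also $4/3\notin\II$.

(b) Fix $N$. At most $N(ND)^{2-2\alpha}$ integers $1\le d\le D$ have $jd\notin G$ for some $1\le j\le N$. This is less than $D$ when $D$ is large. So $S$ contains $\{d^2j^2:1\le j\le N\}$ for some $d$. Dilation by $d^2$ does not change $\kappa_p$, so $\kappa_p(\{1,4,\dots,N^2\})\le\kappa_p(S)$ for every $N$.
\end{proof}

\section{Exact controllability}\label{s6}

Let $\Phi_T:L^2((0,T);\mathbb C^2)\to X$ map the input of \eqref{scalar} to the state $x(T)$ reached from $x(0)=0$. The system is exactly controllable in time $T$ with a given class of inputs if $\Phi_T$ maps that class onto $X$. For $L^2$ inputs and some $T$, this holds for every positive $h\in C^1$ by \cite[Theorem 4.7]{EJZ}. For smaller classes the answer depends on $h$.

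\begin{thm}\label{control}
Consider \eqref{scalar} with the density constructed in Theorem~\ref{main} for the interval $I$, and let $T>0$.
\begin{itemize}
\item[(a)] If $I\neq\{2\}$, the system is exactly controllable in time $T$ with inputs in $C([0,T];\mathbb C^2)$.
\item[(b)] If $I=\{2\}$, it is not exactly controllable in time $T$ with $L^p$ inputs for any $p>2$.
\end{itemize}
\end{thm}
\begin{proof}
We use the normalized density, so that \eqref{lamnu} holds. By \eqref{dual}, $\Phi_T^*e^{TA_e}=\Psi$. A bounded operator between Banach spaces is onto if and only if its adjoint is bounded below. So exact controllability with $L^p$ inputs, $2<p<\infty$, is equivalent to $\|\Psi z\|_{L^{p'}(0,T)}\gtrsim\|z\|$. With continuous inputs it is equivalent to $\|\Psi z\|_{L^1(0,T)}\gtrsim\|z\|$.

(a) The $\lambda_k$ are distinct and $\lambda_{k+1}-\lambda_k\to\infty$. For such sequences, Haraux's form of Ingham's inequality \cite{Har} states that $\|\sum a_ke^{i\lambda_kt}\|_{L^2(0,T)}\gtrsim\|a\|_{\ell^2}$ for every $T>0$. Choose $p>2$ in $I$. By \eqref{Psi} and H\"older's inequality, there is $\theta\in(0,1)$ with
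\[
\|z\|\lesssim\|\Psi z\|_{L^2}\le\|\Psi z\|_{L^1}^\theta\|\Psi z\|_{L^p}^{1-\theta}\lesssim\|\Psi z\|_{L^1}^\theta\|z\|^{1-\theta}.
\]

(b) We may assume $p<\infty$. The points $(\lambda_k-\nu_k,c_k)$ lie in a bounded subset of $\mathbb R\times\mathbb C^2$. Given $N$, partition it into finitely many cells of diameter at most $1/N$. By Theorem~\ref{freq}(c) and van der Waerden's theorem, there are indices $k_1,\dots,k_N$ whose points lie in one cell and for which $\nu_{k_l}=a+dl$, with integers $a$ and $d\ge1$. Let $z=\sum_l\phi_{k_l}$. By \eqref{Psi},
\[
\|(\Psi z)(t)\|\lesssim1+\Bigl|\sum_{l=1}^Ne^{idlt}\Bigr|,\qquad0\le t\le T .
\]
The usual bound for the Dirichlet kernel gives $\|\Psi z\|_{L^{p'}(0,T)}\lesssim N^{1/p}$, uniformly in $d$. Since $\|z\|=N^{1/2}$ and $N$ is arbitrary, $\Psi$ is not bounded below in $L^{p'}$.
\end{proof}

\section{Example: an Euler--Bernoulli beam}\label{s7}

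Consider the beam
\[
\rho\,w_{tt}+(EI\,w_{\zeta\zeta})_{\zeta\zeta}+\gamma\,w_t=0,\qquad EI=1/\rho=h,\quad\gamma\in L^\infty(0,1).
\]
In the variables $x=(\rho w_t,w_{\zeta\zeta})^\top$ it has the form \eqref{sys}, with
\[
P_2=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad P_1=0,\qquad P_0=\begin{bmatrix}-\gamma&0\\0&0\end{bmatrix},\qquad\HH=\begin{bmatrix}h&0\\0&h\end{bmatrix}.
\]
The unitary substitution $z_\pm=(x_1\pm ix_2)/\sqrt2$ splits the reference system into $\partial_tz_\pm=\pm i(hz_\pm)''$, that is, into \eqref{scalar} and its complex conjugate. By Theorem~\ref{structure}, every well-posed choice of four inputs and four outputs gives the beam the same set $\II$ as \eqref{scalar}. So all intervals \eqref{intervals} occur for beams.

Now take the boundary conditions of \cite[Section 5.1]{EJZ}:
\[
w_{t\zeta}(0,t)=w_{t\zeta}(1,t)=(EIw_{\zeta\zeta})_\zeta(0,t)=0,\qquad u(t)=(EIw_{\zeta\zeta})_\zeta(1,t),\qquad y(t)=w_t(1,t).
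\]
Here $\|u_e\|=|u|/\sqrt2$, and $y$ is a component of $\sqrt2\,y_e$. If $h$ is the density for $I=[4/3,4]$, then \eqref{gain}, applied with the input $u_e$, gives \eqref{endpoint}. So a shear force in $L^{4/3}$ keeps the energy finite and produces a tip velocity in $L^4$.

In contrast, let $\gamma=0$ and $h\in C^{1,1/2}$, for instance $h=1$. The solutions with $u=0$ and $z_-=0$ have $y=(hz_+)(1)/\sqrt2$, which is the first component of \eqref{Psi}. By Lemma~\ref{spec}(a) and Theorem~\ref{threshold}(a), the estimate \eqref{endpoint} fails. Thus it is false for the uniform beam and true for beams that are arbitrarily close to it in $C^{1,\alpha}$, $\alpha<1/2$.

\section{Conclusion and perspectives}\label{s8}

For well-posed systems \eqref{sys} with full control and observation, we have listed all possible sets of well-posedness exponents. Only the exponent $2$ works for the whole class, and the best possible range for a single system is $[4/3,4]$. For scalar systems, this range can be attained with a $C^{1,\alpha}$ density if and only if $\alpha<1/2$.

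Three questions are not settled here. For $m<2n$ we have proved only the inclusion $\II\subset[4/3,4]$ in general. The obstruction at $C^{1,1/2}$ has been proved for $n=1$ and for the beams of Section~\ref{s7}, and we do not know whether a smooth matrix-valued density can have $4\in\II$. Finally, for scalar $C^2$ densities and $2<p<4$, Theorem~\ref{threshold} shows that deciding whether $p\in\II$ is exactly Rudin's problem on the squares.

\end{document}
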